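# Local and Global Optimization Are Equally Hard for the Linear Static Stackelberg Problem with Two Leader Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalty methods for the linear static Stackelberg problem aim at a local optimum because a global one is hard to find. We show that this gains nothing in the worst case once the leader has two variables. Every feasible problem with rational data and a bounded constraint set can be transformed, in polynomial time, into one with two leader variables, no coupling constraints, and exactly one local optimum. That point yields a global optimum of the original problem, and every penalty above 2 is exact for the new one. Computing a local optimum is therefore FP$^{\rm NP}$-complete. The hard problems are degenerate. For nondegenerate problems with two leader variables and no coupling constraints, the task is PLS-complete.**

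## I. Introduction

In a static Stackelberg game, a leader commits to $x\in R_+^N$ and a follower answers with $y\in R_+^M$. With ties broken in the leader's favor, the linear problem reads as follows.

P1:
$$\operatorname*{Max}_{x,y}\ F=ax+by\quad\text{subject to}\quad Ax+By\le p,\quad x\ge0 \tag{1}$$
where $y$ solves
$$\operatorname*{Max}_y\ dy\quad\text{subject to}\quad Cx+Dy\le q,\quad y\ge0. \tag{2}$$

Let $Z$ be the polyhedron defined by all these inequalities. The *inducible region* IR consists of the points of $Z$ at which $y$ solves (2). A *local optimum* is a local maximizer of $F$ on IR. The problem is *uncoupled* if $B=0$, and *nondegenerate* if the inequalities tight at any point of $Z$ are linearly independent. One assumption is in force throughout.

A1: The data are rational, $Z$ is bounded, and IR is nonempty.

Anandalingam and White [2] charge the leader for the follower's duality gap.

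P2:
$$\operatorname*{Max}\ ax+by-K[w'(q-Cx)-dy]\quad\text{subject to}\quad (x,y)\in Z,\ w'D\ge d,\ w\ge0. \tag{3}$$

We call $K$ *exact* if the pairs $(x,y)$ that are optimal in P2 are precisely the global optima of P1. The plan in [2] is to use a finite exact $K$ to reach a local optimum efficiently through a sequence of linear programs. Since P1 is NP-hard [6], the merit of any such plan depends on how much easier local optima are than global ones.

Part of the answer is known. The stopping points of the penalty method need not be local optima [3]. Testing a given point for local optimality is NP-hard [13]. Building on the work of Ahmadi and Zhang on quadratic programs [1], Prokopyev and Ralphs [10] proved that finding a local optimum is NP-hard when $N$ may grow. Sugishita and Carvalho [11] found a real gap for uncoupled problems with $N=1$ and variables in the unit cube: global optimization is NP-hard, but a local optimum can be computed in polynomial time. They also showed [12] that finding a *global* optimum is hard for FP$^{\rm NP}$, the class of functions computable in polynomial time with an NP oracle.

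This note goes further in three respects. First, two leader variables already make a local optimum as hard to find as a global optimum with any number of variables (Theorem 3). The hardness in [10] thus becomes FP$^{\rm NP}$-completeness, and the gap in [11] closes at $N=2$.

Second, hardness survives conditions that look favorable. The local optimum is unique, every $K>2$ is exact, and every other point admits a direction of steep ascent. It also survives a constant tolerance on the slope, or on the distance to the optimum (Theorem 4). Unless NP = coNP, no polynomial-time stopping test is both reliable and always attainable (Theorem 5).

Third, we identify the role of degeneracy. Without it, the uncoupled problem with $N=2$ is complete for PLS, the class of local search problems [7] (Theorem 6).

All these results concern the worst case. The constructed objectives have ridges that are exponentially steep relative to their range.

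Several tools are borrowed. A follower that decodes a leader variable into digits is used in [11]. Evaluating a circuit through geometrically graded weights appears in [4], as does protecting a construction from perturbation by taking a maximum of concave pieces. Local search is embedded in the plane in [5]. Hiding an NP question at the apex of a cone is the idea behind [9] and [1]. Our construction places exponentially many such apexes in one square. Each asks whether any better solution exists and, if so, leads toward one.

## II. A Circuit Approach

A *linear circuit* has inputs $x_1,x_2,1$ and gates $u+v$, $u-v$, $u/2$, $\max(u,v)$, and $u$ (a copy). Minima, absolute values, and multiplication by integers written in binary need only polynomially many gates.

Definition: An instance of P1 is *planar* if it has the following properties.

i) $N=2$, and the leader's only constraints are $0\le x\le1$.

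ii) The follower's response $y(x)$ exists, is unique, and is continuous in $x$.

iii) The data are integers of absolute value at most 20.

iv) Every $K>2$ is exact.

By ii), tie breaking plays no role, and the local optima correspond to the local maximizers of $F(x,y(x))$ on the unit square.

Theorem 1: Given a linear circuit computing $\psi(x)$, one can construct in polynomial time a planar problem with $F(x,y(x))=8^{-h}\psi(x)$ for some integer $h$.

Proof: Insert copies so that every node is read at most twice and the gates form layers, each reading only the preceding layer. The inputs form layer 0 and the output lies in layer $h\ge1$.

Multiply the values in layer $l$ by $8^{-l}$. The gates are positively homogeneous, so the scaled values $y^*$ satisfy $y_i^*=g_i(x,y^*)$, where $g_i$ is one eighth of the operation of gate $i$. Each $g_i$ is the maximum of at most two affine functions, and $|y_i^*|\le1/4$ on the unit square. Give the follower the following linear program.

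P3:
$$\operatorname*{Min}_y\ \sum_i y_i\quad\text{subject to}\quad y_i\ge g_i(x,y),\quad -1\le y_i\le1. \tag{4}$$

The leader maximizes the output coordinate $y_o$.

Let $y$ be feasible and put $\Delta=y-y^*$. Then $\Delta_i\ge-\frac18\sum_j|\Delta_j|$, where $j$ runs over the gates read by gate $i$. Each gate is read at most twice, so the negative parts of the $\Delta_i$ total at most $\|\Delta\|_1/4$. Hence
$$\sum_i y_i-\sum_i y_i^*\ge\tfrac12\|\Delta\|_1. \tag{5}$$
Thus $y^*$ is the unique response, and it is continuous in $x$.

The left side of (5) is also the smallest duality gap at $(x,y)$. So the objective of P2 is at most
$$y_o^*+(1-K/2)\|\Delta\|_1,$$
and the value $y_o^*$ is attained at $y=y^*$. This proves iv).

Finally, shift each $y_i$ by 1, drop the constants in the objectives, and multiply the gate inequalities by 16. This gives the form P1 with property iii). ⊗

We next show how a linear circuit handles integers. Let $T=2^n$ and $I=\{0,\dots,T-1\}$. The unit of measurement will itself be a variable $r\ge0$, so that the integer $k$ is represented by $rk$.

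*Distance:* For $i=n,\dots,1$, replace $u$ by
$$|u-(2^i-1)r/2|-r/2.$$
This folds $r\{0,\dots,2^i-1\}$ onto $r\{0,\dots,2^{i-1}-1\}$ and preserves the distance to the set. A final absolute value therefore gives
$$\delta(u,r)=\operatorname{dist}(u,rI). \tag{6}$$

*Digits:* For $i=n-1,\dots,0$, set
$$\beta_i=\min\{r,\max[0,\,2u-(2^{i+1}-3/2)r]\},\qquad u\leftarrow u-2^i\beta_i. \tag{7}$$
Always $0\le\beta_i\le r$. If initially $|u-rk|\le r/4$ with $k\in I$, induction shows that $\beta_i$ is $r$ times the $i$th binary digit of $k$.

*Logic:* On $\{0,r\}$, the Boolean operations are $\min$, $\max$, and $\beta\mapsto r-\beta$. They keep arbitrary inputs from $[0,r]$ within $[0,r]$. If $r\le2$, a digit $\beta\in\{0,1\}$ is converted to unit $r$ by $\min(2\beta,r)$.

Let a Boolean circuit with $m$ outputs compute $\nu:I\to\{0,\dots,R-1\}$, where $R=2^m$. Working with unit 1, we obtain linear circuits for
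$$\kappa(t)=\sum_i2^i\beta_i(t)\in[0,T-1],\qquad \tilde\nu(t)\in[0,R-1]$$
such that
$$\kappa(t)=k,\quad\tilde\nu(t)=\nu(k)\qquad\text{whenever }k\in I,\ |t-k|\le1/4. \tag{8}$$

## III. Theoretical Results

Our starting point is a general discrete problem.

P4:
$$\operatorname*{Max}\ \nu(k)\quad\text{subject to}\quad k\in I. \tag{9}$$

Replacing $\nu(k)$ by $2T\nu(k)+k$ only breaks ties, and it ensures the following.

A2: $|\nu(j)-\nu(k)|\ge|j-k|$ for all $j,k\in I$.

Under A2 the maximizer $k^*$ is unique. Write $J_k=\{j\in I:\nu(j)>\nu(k)\}$.

We work on the square $Q=[-1/2,\,T-1/2]^2$, with coordinates
$$s=Tx_1-1/2,\qquad t=Tx_2-1/2.$$
Candidate $k$ is placed at $(k,k)$. The function we build has three parts:

- a floor $U$;
- a part $V$ with a ridge along each line $s=k$, rising toward $(k,k)$;
- a part $H$ with a ridge rising from $(k,k)$ to $(j,k+1/8)$ for every $j\in J_k$.

Define
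$$\rho=8(t-\kappa(t)),\qquad r=\min\{2,\max(\rho,0)\},$$
$$u=s-\kappa(t)+\sum_i2^i\min(2\beta_i(t),r). \tag{10}$$
Take a Boolean circuit that tests whether $\nu(j)>\nu(k)$, and evaluate it with unit $r$. Supply the digits of $j$ by applying (7) to $u$, and supply the digits of $k$ as $\min(2\beta_i(t),r)$. Call its output $\chi$, and put
$$E=\min\{r/4,\ \max[\delta(u,r),\,r-\chi]\}, \tag{11}$$
$$G=\tfrac14|s-\kappa(t)|-8TE-\delta(u,r)+\min(\rho,0). \tag{12}$$
With $L=8(R+3T)$, let
$$U=-1-|s|-|t|, \tag{13}$$
$$V=\tilde\nu(s)-\tfrac14|t-\kappa(s)|-L\,\delta(s,1), \tag{14}$$
$$H=\tilde\nu(t)+G-L\max\{0,\ \delta(t,1)-1/8\}, \tag{15}$$
$$\Phi=\max\{U,V,H\}. \tag{16}$$
By Section II, a linear circuit for $\Phi$ can be written down in polynomial time. Rates of increase and distances in the plane are measured in the maximum norm.

Theorem 2: Assume A2. At every point of $Q$ other than $(k^*,k^*)$, there is a feasible direction in which $\Phi$ increases at rate at least $1/4$. Hence $(k^*,k^*)$ is the only local maximizer of $\Phi$ on $Q$. Moreover, $-2T\le\Phi\le\nu(k^*)$.

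Proof: We first exclude the points at which (8) does not apply. On $Q$ we have $U\ge-2T$ and $G\le T/4$. By the choice of $L$,
$$V<U\ \text{ if }\delta(s,1)\ge1/4,\qquad H<U\ \text{ if }\delta(t,1)\ge1/4. \tag{17}$$

Fix $z=(s,t)\ne(k^*,k^*)$. It suffices to find the required direction for any one of $U,V,H$ that equals $\Phi$ at $z$.

*Suppose $U(z)=\Phi(z)$.* Since $V(0,0)=\nu(0)>U(0,0)$, the point $z$ is not the origin. Moving toward the origin increases $U$ at rate at least 1.

*Suppose $V(z)=\Phi(z)$.* By (17), $|s-k|<1/4$ for some $k\in I$, and near $z$
$$V=\nu(k)-\tfrac14|t-k|-L|s-k|.$$
If $z\ne(k,k)$, moving toward $(k,k)$ gives rate at least $1/4$. If $z=(k,k)$, then $H(z)=\nu(k)=\Phi(z)$, which is the remaining case.

*Suppose $H(z)=\Phi(z)$.* By (17), $|t-k|<1/4$ for some $k\in I$. In this strip,
$$\rho=8(t-k),\qquad r=\max(\rho,0),\qquad u=s-k+rk,$$
and we claim that
$$E=\min\{r/4,\ \operatorname{dist}(u,rJ_k)\}, \tag{18}$$
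where the distance to the empty set is infinite.

If $\delta(u,r)\ge r/4$, both sides of (18) equal $r/4$. Otherwise $|u-rj|<r/4$ for some $j\in I$, whose digits are extracted correctly. Then both sides equal $|u-rj|$ if $j\in J_k$, and $r/4$ if not. This proves (18).

It follows that, within the strip, $G$ is positively homogeneous in $e=z-(k,k)$. For $\theta$ near 1,
$$H((k,k)+\theta e)=\nu(k)+\theta G(z)-\tfrac L8\max\{0,\ \theta|\rho|-1\}. \tag{19}$$
There are four cases.

i) *$|\rho|>1$.* The derivative of (19) is at most $T/4-L/8\le-T$, and $\|e\|\le T$. Decreasing $\theta$ increases $H$ at rate at least 1.

ii) *$|\rho|\le1$, $E=r/4$, and $e\ne0$.* For every $j\in I$,
$$|u-rj|=|s-k+r(k-j)|\ge|s-k|-Tr.$$
Substitution in (12) gives
$$G\le-\tfrac34|s-k|-Tr+\min(\rho,0)\le-\tfrac34\|e\|.$$
Decreasing $\theta$ increases $H$ at rate at least $3/4$.

iii) *$|\rho|\le1$ and $E<r/4$.* Now $r=\rho>0$, and there is a $j\in J_k$ such that, near $z$,
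$$G=\tfrac14|s-k|-(8T+1)\,|s-k-\rho(j-k)|. \tag{20}$$
The last term vanishes on the segment from $(k,k)$ to $(j,k+1/8)$.

If $z$ is off this segment, moving $s$ toward it gives rate at least $8T$. If $z$ is on it and $\rho<1$, moving along it away from $(k,k)$ gives rate $1/4$, because $|j-k|\ge1>1/8$.

The endpoint $z=(j,k+1/8)$ cannot occur. There A2 gives
$$V(z)\ge\nu(j)-\tfrac14|j-k|-\tfrac1{32}>\nu(k)+\tfrac14|j-k|=H(z),$$
contrary to $H(z)=\Phi(z)$.

iv) *$e=0$.* Then $k\ne k^*$, so $J_k$ contains some $j$. Along the segment toward $(j,k+1/8)$, the function $H$ increases at rate $1/4$.

Every direction used points toward another point of $Q$, so it is feasible. Finally, $\Phi$ attains a maximum on $Q$. This can happen only at $(k^*,k^*)$, where $\Phi=\nu(k^*)$. ⊗

We now combine Theorems 1 and 2. We use two results of Krentel [8]. Computing the lexicographically largest satisfying assignment of a Boolean formula, or reporting that there is none, is FP$^{\rm NP}$-complete. Deciding whether that assignment exists and ends in 1 is P$^{\rm NP}$-complete. All reductions below make a single call, with polynomial-time processing before and after it.

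Theorem 3: Every instance of P1 satisfying A1 can be transformed in polynomial time into a planar problem with exactly one local optimum, from which a global optimum of the original instance can be computed in polynomial time. Computing a local optimum is FP$^{\rm NP}$-complete, both for all instances satisfying A1 and for planar problems with exactly one local optimum.

Proof: Theorems 1 and 2 turn P4 into a planar problem whose only local optimum has
$$x_1=x_2=(k^*+1/2)/T. \tag{21}$$
For the first assertion it therefore suffices to reduce P1 to P4.

Let the digits of $k$ select a subset of the inequalities in (2), including the sign constraints. Call $k$ *admissible* if two conditions hold: $d$ is a nonnegative combination of their outward normals in the $y$ space, and the face $Z_k$ of $Z$ on which they are tight is nonempty. By complementary slackness, IR is the union of the faces $Z_k$ with $k$ admissible.

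Linear programming tests admissibility and computes $F_k=\max\{F:(x,y)\in Z_k\}$ in polynomial time. The numerators and denominators of all the $F_k$ are bounded in absolute value by $2^P$, with $P$ polynomial in the input length. Put
$$\nu(k)=1+\lfloor2^{2P}(F_k+2^P)\rfloor \tag{22}$$
for admissible $k$, and $\nu(k)=0$ otherwise.

Distinct values $F_k$ differ by at least $2^{-2P}$, so (22) preserves their order. A Boolean circuit for $\nu$ can be built in polynomial time. Given a maximizer $k$ of $\nu$, maximizing $F$ over $Z_k$ gives a global optimum of P1.

Binary search with an NP oracle solves P4. So a global optimum of P1, which is also a local one, is computable in FP$^{\rm NP}$.

For hardness, take a formula in $n$ variables and set
$$\nu(k)=\begin{cases}k+2T&\text{if the digits of }k\text{ satisfy the formula,}\\ k&\text{otherwise.}\end{cases} \tag{23}$$
This function satisfies A2. Its maximizer is the largest satisfying assignment if one exists, and (21) reveals it. ⊗

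One might hope to escape by accepting an approximate local optimum. The next theorem treats two natural meanings of this.

Theorem 4: The following hold for planar problems with exactly one local optimum.

i) Let $\Omega$ be the difference between the largest and smallest values of $F(x,y(x))$. It is FP$^{\rm NP}$-hard to find an $x$ at which every feasible direction has rate of increase below $\Omega/20$.

ii) For every fixed $\eta<1/2$, it is P$^{\rm NP}$-hard to find a point within distance $\eta$ of the locally optimal $x$.

Proof: i) For (23), Theorem 2 gives $\Omega\le5T\,8^{-h}$. At every nonoptimal $x$, some direction has rate at least $8^{-h}T/4\ge\Omega/20$. So only the optimum qualifies.

ii) Choose $l$ with $\eta\le1/2-2^{-l}$. Let $k$ consist of $l$ leading digits followed by an assignment $\alpha$ to the $n$ variables of a formula. Put $o(\alpha)=1$ if $\alpha$ is satisfying and ends in 1, and $o(\alpha)=0$ otherwise.

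Let $\nu(k)$ be the integer $\alpha$, plus $2^n$ if $\alpha$ is satisfying, plus $2^{n+1}$ if all the leading digits equal $o(\alpha)$. Then enforce A2. The leading digits of $k^*$ all equal the answer to Krentel's decision problem. By (21), the optimal $x_1$ is below $2^{-l}$ or above $1-2^{-l}$, according to that answer. Any point within distance $\eta$ lies on the same side of $1/2$. ⊗

The constant in ii) is best possible, since the center of the square is within $1/2$ of every point.

The algorithm of [2] stops when $(x,y,w,K)$ passes a test consisting of linear programs. We now ask whether any test of comparable cost could guarantee a local optimum, however many iterations precede it.

Theorem 5: Consider a polynomial-time test that receives a planar problem, a point $x$, and auxiliary data, the last two of polynomial length. Suppose that it accepts only locally optimal $x$, and that it accepts some input for every planar problem. Then NP = coNP.

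Proof: Given a formula, build the planar problem for (23). Guess $x$ and the auxiliary data, and run the test. If it accepts, (21) gives $k^*$. The formula is unsatisfiable exactly when $k^*$ fails to satisfy it. Unsatisfiability therefore belongs to NP. ⊗

In Theorem 2, exponentially many ridges may meet at one point, which requires degeneracy. Removing degeneracy lowers the complexity to that of local search.

Theorem 6: Computing a local optimum of an uncoupled, nondegenerate problem satisfying A1 is in PLS. It is PLS-complete when $N=2$.

Proof: As in Theorem 3, IR is a union of faces of $Z$. A vertex in IR is therefore a local optimum exactly when no improving edge at that vertex lies in IR. A nondegenerate vertex has $N+M$ edges. An edge lies in IR exactly when its midpoint does, which one linear program decides.

To find a starting vertex, take a point of $Z$, replace its $y$ by an optimal response, and move to a vertex of the smallest face containing the result. This proves membership in PLS.

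For hardness we use the generic PLS problem [7]. Given Boolean circuits for $\nu$ and for a map $\sigma:I\to I$, find $k$ with $\nu(\sigma(k))\le\nu(k)$. Define $\tilde\sigma$ as in (8), and put
$$L=16(R+2T+1),\qquad \Gamma(t)=L\,(1/8-\delta(t,1)).$$
Keep (13) and (16), and replace (14) and (15) by
$$V=\min\Big\{\tilde\nu(s)-\frac{|t-\kappa(s)|}{8T}-L|s-\kappa(s)|,\ \Gamma(s)\Big\}, \tag{24}$$
$$H=\min\Big\{\tilde\nu(t)+\frac12-\frac{|s-\tilde\sigma(t)|}{8T}-L|t-\kappa(t)|,\ \Gamma(t)\Big\}. \tag{25}$$
Apply Theorem 1, and then add $\varepsilon^i$ to the $i$th entry of $q$.

*Nondegeneracy.* The unperturbed bounds that are tight at a point are linearly independent. A minimal dependence among tight inequalities would therefore involve a perturbed row. It would make $\varepsilon$ a root of a nonzero integer polynomial whose coefficients have polynomial length. A sufficiently small $\varepsilon>0$ of polynomial length excludes this.

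*Effect of the perturbation.* Each affine piece of each gate receives a constant offset. The proof of (5) is unchanged, so the follower evaluates the perturbed circuit. Errors grow at most exponentially in the circuit size. We may thus choose $\varepsilon$, still of polynomial length, so that all the errors below are less than $1/(100L)$.

Before perturbation, $V<U-1$ whenever $\delta(s,1)\ge1/16$. The first term of (24) ensures this up to $\delta(s,1)=1/4$, and $\Gamma$ ensures it beyond. So the perturbed $V$ can attain the maximum in (16) only in a strip $|s-k|<1/16$.

In that strip, $\Gamma$ exceeds the first term of (24) by more than 1. Also, every argument clipped in (7) lies at least $3/8$ outside $[0,1]$. The perturbed digits, and everything computed from them alone, are therefore *constant* on the strip. An absolute value with offsets is a translated absolute value. Hence the perturbed $V$ has the form
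$$c-|t-t'|/(8T)-L|s-s'|,$$
with $(c,s',t')$ close to $(\nu(k),k,k)$.

In the same way, wherever the perturbed $H$ attains the maximum, it is a concave function with a single peak. That peak is near some $(\sigma(k),k)$ and has height near $\nu(k)+1/2$. The perturbed $U$ is concave with a single peak near the origin.

*Local maximizers.* A local maximizer of the perturbed $\Phi$ must be the peak of a function that attains the maximum there. Up to the small errors, three comparisons apply.

- At the peak of $U$, the function $V$ is higher by at least 1.
- At a peak of $V$, the function $H$ is higher by at least $3/8$.
- At the peak of $H$ for $k$, the function $V$ is higher by at least $3/8$ if $\nu(\sigma(k))>\nu(k)$.

Thus, rounding $t$ at any local maximizer gives a $k$ with $\nu(\sigma(k))\le\nu(k)$. ⊗

## IV. The Algorithm

The proof of Theorem 3 converts any local method for two leader variables into a global method for P1.

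*Step 0 (Encoding):* Build the circuit for (22), and replace $\nu(k)$ by $2T\nu(k)+k$.

*Step 1:* Build the linear circuit (10)–(16) and its follower's problem P3.

*Step 2:* Call the local method once, obtaining a locally optimal $x$.

*Step 3 (Decoding):* Set $k=Tx_1-1/2$, and maximize $F$ over $Z_k$.

Steps 0, 1, and 3 take polynomial time. The penalty $K=3$ is exact in Step 2, whatever penalty the original problem needs. The difficulty of local optimization therefore does not come from having to find a suitable $K$.

## V. Illustrative Example

*Example E1:* Let $n=2$, and take the formula stating that its two variables differ. It is satisfied by $k=1$ and $k=2$. Table I lists the values (23) and the ridges of $H$.

TABLE I
RIDGES FOR EXAMPLE E1

| $k$ | $\nu(k)=\Phi(k,k)$ | $J_k$ | Ends of the ridges leaving $(k,k)$ |
|---|---|---|---|
| 0 | 0 | $\{1,2,3\}$ | $(1,\frac18),\ (2,\frac18),\ (3,\frac18)$ |
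| 1 | 9 | $\{2\}$ | $(2,\frac98)$ |
| 2 | 10 | $\emptyset$ | none |
| 3 | 3 | $\{1,2\}$ | $(1,\frac{25}8),\ (2,\frac{25}8)$ |

Start at $(1,1)$, where $\Phi=9$. A small change in either coordinate alone lowers $\Phi$. In the direction $(1,1/8)$, however, $H$ increases at rate $1/4$ and reaches $9\frac14$ at $(2,9/8)$.

Before that point $V$ has overtaken $H$, since $V(2,9/8)=9\frac{25}{32}$. The ascent continues along $s=2$ to $(2,2)$, where $\Phi=10$ and no ridge of $H$ leaves. The unique local optimum is $x=(5/8,5/8)$, and it decodes to $k^*=2$.

For a general formula, the point $(k,k)$ has $2^n-1$ possible ridge directions. Each is an ascent direction exactly when it names a better assignment. Local optimality of $(k,k)$ is thus the same statement as global optimality of $k$.
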